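# The Iri-Imai method without a boundedness assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the Iri-Imai method does when the optimal set may be unbounded, so that no central path exists. We consider linear programs of full rank with $n$ inequalities, a known optimal value and an interior starting point. The exponent in the potential function is $q=n+l$, with $l>1$. With exact line searches, the method can run forever at a constant, nonoptimal objective value. With full Newton steps, it converges on all such problems if and only if $l\ge 18/7$. It then reduces the gap by a factor $\varepsilon$ in $\mathcal O(q\ln((1+W_0)/\varepsilon))$ steps, where $W_0$ measures the size of any one optimal solution. An explicit step rule keeps this bound and gives quadratic convergence without nondegeneracy assumptions. The iteration bound extends to semidefinite programs with an interior point and a known, attained optimal value, with no assumption on the dual problem.

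**Key words:** Linear programming, semidefinite programming, Iri-Imai method, unbounded optimal set, Newton's method.

## 1 Introduction

Potential functions have been a basic tool for interior point methods ever since the work of Karmarkar [6]. For the problem (D): $\max\{b^{\mathrm T}x: A^{\mathrm T}x\le c\}$ with optimal value $z$, one takes

$$\phi(x):=q\ln(z-b^{\mathrm T}x)-\sum_{i=1}^n\ln(c_i-a_i^{\mathrm T}x),\qquad q=n+l .$$

Iri and Imai [5] found that $\Phi:=e^{\phi}$ is convex for $l\ge1$, and they minimized it by Newton's method with exact line searches. Zhang and Shi [14] proved polynomiality, and Iri [4] obtained $\mathcal O(nL)$ iterations for $l$ of order $n$. Sturm and Zhang [9] proved the bound $\mathcal O(qL)$ for every $l\ge2$ and gave a primal-dual variant with $\mathcal O(\sqrt nL)$ iterations. Quadratic convergence on degenerate problems is due to Tsuchiya [10] and, for a primal-dual version, to Tütüncü [11, 12].

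As far as we know, all these results assume that the feasible region, or at least the optimal set, is bounded. This is the usual hypothesis for potential reduction methods [1, 3]. If the optimal set contains a ray, then $\phi$ tends to $-\infty$ along every parallel interior ray while the objective stays constant, so reducing $\phi$ proves nothing. In that case there is also no $\lambda>0$ with $A\lambda=b$. Hence there is no central path, and the primal-dual potential function of [9] has an empty domain.

We ask whether the method itself needs boundedness, or only its analysis. The answer depends on the step length. For problems of full rank with known optimal value and an interior starting point, we prove the following.

1. With exact line searches the method can fail for every $l>1$, already in three variables (Theorem 1).
2. With full Newton steps it succeeds on every problem if $l\ge18/7$, and no smaller $l>1$ has this property. The step length $1/10$, used in the analysis of [9], succeeds for all $l\ge2$. In both cases $\mathcal O(q\Lambda)$ steps suffice, where $\Lambda$ is logarithmic in the accuracy and in the size of one optimal solution (Theorem 2).
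3. With these fixed steps, the slacks divided by the gap undergo a total relative change of only $\mathcal O(\sqrt q\Lambda)$. For $l=\mathcal O(n)$, partial updating therefore needs $\mathcal O(n\Lambda)$ rank-one updates (Corollary 1).
4. An explicit long step can replace the line search. It preserves the iteration bound and gives finite or quadratic convergence of the iterates (Theorem 3).
5. The fixed-step iteration bound holds for semidefinite programs. For full steps and $l\ge3$, a version of it holds even if the optimal value is not attained (Theorem 4).

The proofs do not use the decrease of $\phi$. We fix an optimal solution $x^*$ and measure progress by

$$V(x):=(z-b^{\mathrm T}x)^2\,(1+W(x)),\qquad W(x):=\sum_{i=1}^n\frac{c_i-a_i^{\mathrm T}x^*}{c_i-a_i^{\mathrm T}x}.$$

The algorithm cannot evaluate $V$, but its steps reduce $V$ for all choices of $x^*$ simultaneously.

Other algorithms avoid boundedness assumptions by following the central path of an enlarged or perturbed problem. Examples are the homogeneous methods [7, 13] and the infeasible full-step method of Roos [8]. We do not improve the $\mathcal O(\sqrt nL)$ iteration bound of [13]. Our results concern Newton's method on the fixed function $\Phi$, with no embedding, dual variables or centering.

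Section 2 collects identities for the Newton direction. Sections 3, 4 and 5 treat exact line searches, fixed steps and long steps, in that order. Section 6 deals with semidefinite programming, and Section 7 contains concluding remarks.

**List of symbols:**

| Symbol | Meaning |
|---|---|
| $s_i(x),\ g(x)$ | $c_i-a_i^{\mathrm T}x,\quad z-b^{\mathrm T}x$ |
| $\mathcal F,\ \mathcal F^*$ | $\{x: A^{\mathrm T}x\le c\},\quad\{x\in\mathcal F: g(x)=0\}$ |
| $\mathcal D$ | $\{x: A^{\mathrm T}x<c,\ g(x)>0\}$ |
| $G,\ d,\ h^2$ | $\nabla^2\Phi/\Phi,\quad -G^{-1}\nabla\phi,\quad -\nabla\phi^{\mathrm T}d$ |
| $\bar a_i(v),\ \bar b(v),\ y_i(v)$ | $a_i^{\mathrm T}v/s_i,\quad b^{\mathrm T}v/g,\quad \bar a_i(v)-\bar b(v)$ |
| $\bar a_i,\ \bar b,\ y_i$ | the same quantities for $v=d$ |
| $\gamma,\ E,\ \kappa$ | $1-h^2+\bar b,\quad \gamma+\bar b,\quad l-(l-1)h^2$ |
| $\mu,\ \nu,\ \eta$ | $\max\{0,y_1,\dots,y_n\},\quad\max\{0,-y_1,\dots,-y_n\},\quad\nu-\gamma$ |
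| $\sigma_i$ | $s_i(x^*)/s_i(x)$ |
| $W_0,\ \Lambda$ | $W(x^0),\quad\ln((1+W_0)/\varepsilon^2)$ |

## 2 Preliminaries

Let $A=[a_1,\dots,a_n]$ be an $m\times n$ matrix, and let $l>1$. Two assumptions are in force throughout Sections 2–5.

**Assumption 1** *The matrix $A$ has rank $m$, and a point $x^0\in\mathcal D$ is given.*

**Assumption 2** *The set $\mathcal F^*$ is nonempty.*

We call $\mathcal F^*$ the optimal set and fix a point $x^*\in\mathcal F^*$. Assumption 2 also permits $z$ to lie below the optimal value. This is only a convenience: appending the constraint $b^{\mathrm T}x\le z$ and increasing $q$ by one makes $z$ optimal and leaves $l$, $\mathcal D$ and $\Phi$ unchanged.

At $x\in\mathcal D$ we have $G=\nabla^2\phi+\nabla\phi\nabla\phi^{\mathrm T}$, and

$$\begin{aligned}\nabla\phi^{\mathrm T}v&=\sum_i\bar a_i(v)-q\bar b(v),\\ v^{\mathrm T}Gw&=\sum_i\bar a_i(v)\bar a_i(w)-q\bar b(v)\bar b(w)+(\nabla\phi^{\mathrm T}v)(\nabla\phi^{\mathrm T}w).\end{aligned}\tag{1}$$

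Substituting $\bar a_i(v)=y_i(v)+\bar b(v)$ gives

$$\|v\|_G^2:=v^{\mathrm T}Gv=\sum_iy_i(v)^2+(l-1)\bar b(v)^2+\Big((l-1)\bar b(v)-\sum_iy_i(v)\Big)^2.\tag{2}$$

Since $A$ has rank $m$, the matrix $G$ is positive definite. Thus $\Phi$ is strictly convex on $\mathcal D$ and its Newton direction $d$ exists. By (1), the equation $Gd=-\nabla\phi$ reads

$$\sum_i(\gamma+y_i)\,\bar a_i(v)=q\gamma\,\bar b(v)\qquad\text{for all }v.\tag{3}$$

This is a form of equation (13) of [9]. Identity (4) below is a rearrangement of Lemma 5 of that paper, and the inequality $\kappa\ge0$ appears in [4, 9].

**Lemma 1** *At every $x\in\mathcal D$,*

$$E=\gamma+\bar b=\|y\|^2+\gamma^2+(l-1)\bar b^2\ \ge\ \frac1q .\tag{4}$$

*If $l\ge2$, then moreover*

$$E\le2,\qquad\|y\|<\tfrac34,\qquad-\tfrac14<\gamma<\tfrac54,\qquad-\tfrac14<\bar b<\tfrac54 .\tag{5}$$

**Proof:** From $h^2=l\bar b-\sum_iy_i$ we obtain

$$1=\gamma+(l-1)\bar b-\sum_iy_i.\tag{6}$$

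Taking $v=d$ in (2) gives $h^2=\|y\|^2+(l-1)\bar b^2+(1-\gamma)^2$. Since $h^2=1-\gamma+\bar b$, this is the identity in (4). The Cauchy-Schwarz inequality applied to (6) gives $1\le(1+(l-1)+n)E=qE$.

For $l\ge2$, (4) implies $\|y\|^2+(\gamma-\frac12)^2+(\bar b-\frac12)^2\le\frac12$, from which (5) follows. □

The next lemma uses the existence of $x^*$.

**Lemma 2** *We have $\kappa=1+(l-1)(\gamma-\bar b)\ge0$ and*

$$\sum_i\sigma_i(\gamma+y_i)=-\kappa.\tag{7}$$

*Moreover, either $\eta>0$ or $\eta=\gamma=0$.*

**Proof:** The expression for $\kappa$ follows from $1-h^2=\gamma-\bar b$. For $v=x^*-x$ we have $\bar a_i(v)=1-\sigma_i$ and $\bar b(v)=1$. By (3), the left side of (7) therefore equals $\sum_iy_i-l\gamma$, and by (6) this is $-\kappa$.

The identity $h^2=\|y\|^2+(l-1)\bar b^2+(h^2-\bar b)^2$ can be written as

$$h^2\kappa/l=\|y\|^2+l(\bar b-h^2/l)^2 .$$

Since $\kappa=l$ when $h=0$, it follows that $\kappa\ge0$. If $\kappa=0$, then $y=0$ and $\bar b=h^2/l$, so $\nu=0$ and $\gamma=\kappa/l=0$. If $\kappa>0$, then (7) and $\sigma\ge0$ show that $\gamma+y_i<0$ for some $i$, so $\nu>\gamma$. □

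## 3 The exact line search

The original method, which is Algorithm 1 of [9], moves to the minimizer of $\phi$ along $d$. Let $l>1$, $q=58+l$ and $z=3+\frac83(q-1)$. The following problem has 58 constraints and optimal value $z$:

$$\begin{array}{lll}\text{maximize}&x_2\\ \text{subject to}&-x_2\le x_1\le x_2,\quad x_2\le z,\\ &-5\le x_1\le5&\text{(15 copies of each inequality)},\\ &x_3\ge0&\text{(25 copies)}.\end{array}$$

**Theorem 1** *On this problem, the Iri-Imai method with exact line searches, started at $(\sqrt5,3,1)$, generates the points*

$$x^k=\big((-1)^k\sqrt5,\ 3,\ 5^k\big).$$

*In particular, the gap never decreases.*

**Proof:** Here

$$\phi=(q-1)\ln(z-x_2)-\ln(x_2^2-x_1^2)-15\ln(25-x_1^2)-25\ln x_3 .$$

Let $x=(\xi,3,w)$ with $\xi^2=5$ and $w>0$. At this point

$$\nabla\phi=\Big(2\xi,\,-\frac{15}8,\,-\frac{25}w\Big),\qquad\phi_{11}=4,\quad\phi_{12}=-\frac{3\xi}4,\quad\phi_{33}=\frac{25}{w^2},\quad\phi_{13}=\phi_{23}=0.$$

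The vector $v=(-\xi/2,0,w)$ satisfies $\nabla^2\phi\,v=-\nabla\phi$ and $\nabla\phi^{\mathrm T}v=-30$. Hence $Gv=-31\nabla\phi$, that is, $d=v/31$.

The point $x+4v=(-\xi,3,5w)$ belongs to $\mathcal D$, and $\nabla\phi(x+4v)^{\mathrm T}v=\xi^2-5=0$. By strict convexity of $\Phi$, this point is the result of the line search. □

The example also affects bounded problems. Add the constraint $x_3\le M$, take $q=59+l$, and define $z$ by the same formula. Up to a constant, $\phi$ acquires the term $-\ln(1-x_3/M)$. As $M\to\infty$, this term and its derivatives tend to zero on compact sets, so each fixed iterate tends to the point in Theorem 1. The number of iterations needed to halve the gap thus tends to infinity, although $W_0$, computed with $x^*=(0,z,1)$, does not depend on $M$.

## 4 Fixed steps along the Newton direction

For a step length $t>0$ we write $u:=1-t\bar b$. The step $td$ multiplies $g$ by $u$, and it multiplies $s_i$ by $\rho_i:=u-ty_i$. We first bound the change in $W$ from both sides. The upper bound uses the chord estimate familiar from proofs of Kantorovich's inequality.

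**Lemma 3** *Suppose that $0<\alpha\le\rho_i\le\beta$ for all $i$. Then*

$$W(x+td)\le\frac{(\alpha+\beta-u-t\gamma)W(x)-t\kappa}{\alpha\beta}\tag{8}$$

*and*

$$W(x)^2\le W(x+td)\,\big[(1+t(1-h^2))W(x)+t\kappa\big].\tag{9}$$

**Proof:** We have $W(x)=\sum_i\sigma_i$ and $W(x+td)=\sum_i\sigma_i/\rho_i$. By (7),

$$\sum_i\sigma_i\rho_i=(u+t\gamma)W(x)+t\kappa.$$

Now (8) follows from the inequality $1/\rho\le(\alpha+\beta-\rho)/(\alpha\beta)$ on $[\alpha,\beta]$. Since $u+t\gamma=1+t(1-h^2)$, (9) is the Cauchy-Schwarz inequality. □

In the rest of this section we take $\alpha:=u-t\mu$ and $\beta:=u+t\nu$. If $\alpha>0$, then $u>0$ and $x+td\in\mathcal D$. As $\mu^2+\nu^2\le\|y\|^2$, Lemma 1 gives

$$\mu^2+\nu^2+\gamma^2+(l-1)\bar b^2\le\gamma+\bar b.\tag{10}$$

Lemma 4 of [9] implies that a full step keeps the slacks positive when $l>3$. The next two lemmas give the exact threshold under Assumption 2.

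**Lemma 4 (Feasibility of the full step)** *If $l\ge18/7$ and $t=1$, then $\alpha>0$.*

**Proof:** With $\alpha=1-\bar b-\mu$ and $\eta=\nu-\gamma$, expanding the squares shows that (10) is equivalent to

$$\tfrac56\alpha\ge\tfrac12\eta+(\mu-\tfrac5{12})^2+(\nu-\tfrac14)^2+(\gamma-\tfrac14)^2+\tfrac{11}7(\bar b-\tfrac7{12})^2+(l-\tfrac{18}7)\bar b^2.\tag{11}$$

By Lemma 2, all terms on the right are nonnegative, and either $\eta>0$ or $\gamma=0$. In both cases the right side is positive. □

**Lemma 5** *If $1<l<18/7$, there is a problem satisfying Assumptions 1 and 2 for which $x^0+d\notin\mathcal F$.*

**Proof:** Let $\mathcal F$ be the nonnegative quadrant in the plane, so that $q=l+2$ and $3<q<32/7$. Take $x^0=(1,1)$ and

$$g(x)=1+\frac8{3q}(x_1-1)-\tau(x_2-1).$$

Both assumptions hold for every $\tau>0$. For $\tau=0$, we have at $x^0$

$$\nabla\phi=\begin{pmatrix}5/3\\-1\end{pmatrix},\qquad G=\begin{pmatrix}\frac{34}9-\frac{64}{9q}&-\frac53\\[2pt]-\frac53&2\end{pmatrix},\qquad d_1=-\frac{15q}{43q-128}<-1.$$

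By continuity, $d_1<-1$ also for small $\tau>0$. □

We call a pair $(l,t)$ *admissible* if either $l\ge18/7$ and $t=1$, or $l\ge2$ and $t=1/10$.

**Lemma 6 (Reduction of $V$)** *If $(l,t)$ is admissible and $x\in\mathcal D$, then $x+td\in\mathcal D$ and*

$$V(x+td)\le\Big(1-\frac E{200}\Big)V(x).$$

**Proof:** For $t=1$, Lemma 4 and (5) give $0<\alpha\le u<5/4$ and $\beta<2$. For $t=1/10$, (5) gives

$$0.875<u<1.025,\qquad\alpha>0.8,\qquad\alpha\beta<1.13,\qquad u/\beta>0.9.$$

In both cases $x+td\in\mathcal D$. By (8),

$$V(x+td)\le g(x)^2\,\big(R_0+R_1W(x)\big),\qquad R_0:=u^2\Big(1-\frac{t\kappa}{\alpha\beta}\Big),\quad R_1:=\frac{u^2(\alpha+t\eta)}{\alpha\beta}.$$

We show that $R_0$ and $R_1$ are both at most $1-E/200$. Since $E\le2$, a bound of $0.99$ is sufficient.

*The factor $R_0$.* If $\bar b\ge\gamma$, then $\bar b\ge E/2$ and $R_0\le u^2\le u\le1-tE/2$. If $\bar b<\gamma$, then $\kappa\ge1$ and $R_0\le u^2-tu/\beta$. For $t=1$ this is at most $u^2-u/2\le15/16$. For $t=1/10$ it is at most $1.025^2-0.09<0.97$.

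*The factor $R_1$.* Put $\Delta:=\alpha\beta(1-R_1)$. Expanding gives

$$\Delta=tu^2E+t^2\big(u\bar b(\nu-\mu)-\mu\nu\big).$$

Using $(\nu-\mu+u\bar b)^2\ge0$, we obtain

$$2\Delta\ge2tu^2E-t^2(\mu^2+\nu^2+u^2\bar b^2).\tag{12}$$

For $t=1/10$, the last bracket is at most $1.06E$ by (10). Hence $2\Delta\ge1.4\,tE$ and $R_1\le1-tE/2$.

Now let $t=1$ and $l\ge18/7$. Then (10) and (12) give

$$2\Delta\ge(2u^2-1)E+\gamma^2+(\tfrac{11}7-u^2)\bar b^2.\tag{13}$$

We distinguish three cases.

(a) Let $\bar b\le0$. Then $1\le u^2<25/16<11/7$, so $2\Delta\ge E$. Since $\alpha\beta<5/2$, we get $R_1\le1-E/5$.

(b) Let $0<\bar b\le1/2$. Substituting $\gamma=E-\bar b$ in (13) gives

$$\begin{aligned}2\Delta&\ge(1-6\bar b+2\bar b^2)E+E^2+(\tfrac{18}7-u^2)\bar b^2\\&\ge\Big(1-6\bar b+2\bar b^2+2\bar b\sqrt{\tfrac{18}7-(1-\bar b)^2}\Big)E.\end{aligned}$$

The square root is concave in $\bar b$. It exceeds $1.25$ at $0$ and $1.52$ at $1/2$, so it is at least $1.25+0.54\bar b$. Therefore

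$$2\Delta\ge(1-3.5\bar b+3.08\bar b^2)E\ge0.02E.$$

Since $\alpha\beta<2$, we get $R_1\le1-E/200$.

(c) Let $\bar b>1/2$, and put $\zeta:=\max\{0,1-4\nu\}\in[0,1]$. As $u<1/2$,

$$\frac{u^2}\beta=\frac{u^2}{u+\nu}\le\frac1{2+4\nu}\le\frac1{3-\zeta}.$$

Moreover $(\gamma-\frac14)^2=(\eta+(\frac14-\nu))^2\ge\eta\zeta$, so (11) gives $5\alpha\ge(3+6\zeta)\eta$. Consequently

$$R_1=\frac{u^2}\beta\Big(1+\frac\eta\alpha\Big)\le\frac{8+6\zeta}{(3-\zeta)(3+6\zeta)}\le\frac{8+6\zeta}{9+9\zeta}\le\frac89 .$$

This completes the proof. □

Lemma 6 leads to the following algorithm. An index $k$ on a quantity means that it is evaluated at $x^k$.

**Algorithm 1 (Fixed steps. Input data: $A,b,c,z,x^0$ and an admissible pair $(l,t)$)**

**Step 0** *Let $k=0$.*

**Step 1** *Compute the Newton direction $d$ of $\Phi$ at $x^k$.*

**Step 2** *Let $x^{k+1}=x^k+td$, increase $k$ by one, and go to Step 1.*

**Theorem 2** *Under Assumptions 1 and 2, the iterates of Algorithm 1 stay in $\mathcal D$, and for every choice of $x^*\in\mathcal F^*$,*

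$$g(x^k)\le g(x^0)\sqrt{1+W_0}\;e^{-k/(400q)}.\tag{14}$$

*If $0<\varepsilon<1$ and $g(x^K)\ge\varepsilon g(x^0)$, then*

$$\sum_{k<K}E_k\le200\Lambda,\qquad K\le200q\Lambda,\qquad\sum_{k<K}\|y^k\|\le200\sqrt q\,\Lambda.\tag{15}$$

*For $t=1$, the constant $18/7$ cannot be lowered.*

**Proof:** Lemma 6 gives

$$g(x^K)^2\le V(x^K)\le g(x^0)^2(1+W_0)\exp\Big(-\frac1{200}\sum_{k<K}E_k\Big).$$

By Lemma 1, $E_k\ge1/q$ and $\|y^k\|\le\sqrt{E_k}\le\sqrt q\,E_k$. This proves (14) and (15). The last assertion is Lemma 5. □

For integer data of length $L$, suppose that $z$ is the optimal value, $s_i(x^0)\ge2^{-\mathcal O(L)}$ and $g(x^0)\le2^{\mathcal O(L)}$. Taking an optimal vertex for $x^*$ and $\varepsilon=2^{-\mathcal O(L)}$ gives $\Lambda=\mathcal O(L)$. We thus obtain the bound $\mathcal O(qL)$ of [9] with no boundedness assumption.

The first bound in (15) contains no factor $n$, and this has a consequence for the linear algebra. Put $r_i:=s_i/g$. The Newton matrix $g^2G$ differs from $\sum_ia_ia_i^{\mathrm T}/r_i^2$ by a matrix of rank at most two. In Karmarkar's partial updating [6], one approximates such a sum by using reference values $\tilde r_i$, initially $r_i(x^0)$. Here we reset $\tilde r_i$ to $r_i$ whenever $r_i/\tilde r_i$ leaves $[1/2,2]$, at the cost of one rank-one update.

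**Corollary 1** *In the $K$ steps of Theorem 2 there are $\mathcal O(\sqrt{nq}\,\Lambda)$ rank-one updates. If instead all reference values are reset as soon as one ratio leaves $[1/2,2]$, the approximating matrix changes $\mathcal O(\sqrt q\,\Lambda)$ times.*

**Proof:** A step multiplies $r_i$ by $1-ty_i/u$. For $t=1$, (4) gives $\frac{11}7\bar b^2-\bar b\le\frac14$, whence $\bar b<5/6$. Thus $t/u<6$ for every admissible pair.

Before the ratio $r_i/\tilde r_i$ can leave $[1/2,2]$, the numbers $t|y_i|/u$ must add up to at least $1/2$. The two counts are therefore at most $12\sum_k\|y^k\|_1$ and $12\sum_k\|y^k\|_\infty$ respectively. Now apply (15). □

For $l=\mathcal O(n)$ and $\Lambda=\mathcal O(L)$, the first count is $\mathcal O(nL)$. This is the count known for short-step path following [2], whereas Karmarkar's analysis gives $\mathcal O(n^{3/2}L)$.

## 5 Long steps and convergence of the iterates

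The purpose of the exact line search is fast local convergence. We recover it by a step that also reduces $V$.

**Lemma 7 (The long step)** *Let $l\ge2$ and $\theta:=\max\{\mu,|\gamma|\}$, and suppose that $\bar b\ge6\theta$. Then $\hat t:=1/(\bar b+2\theta)$ is well defined and exceeds $1/2$. If $\theta=0$, then $x+\hat td\in\mathcal F^*$. Otherwise $x+\hat td\in\mathcal D$ and $V(x+\hat td)\le V(x)/2$.*

**Proof:** We have $\bar b>0$, since otherwise $\bar b=\gamma=0$, contrary to (4). By (5), $\hat t\ge3/(4\bar b)>1/2$.

For this step, $u=2\hat t\theta\le1/4$ and $\rho_i\ge u-\hat t\theta=u/2$. This proves the assertions about feasibility. If $\theta>0$, apply (8) with $\alpha=u/2$ and $\beta=u+\hat t\nu$. Since $\alpha-u-\hat t\gamma\le0$, we get $W(x+\hat td)\le2W(x)/u$. Hence $V(x+\hat td)\le2uV(x)\le V(x)/2$. □

**Algorithm 2 (Long steps. Input data as for Algorithm 1)**

**Step 0** *Let $k=0$.*

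**Step 1** *If $g(x^k)=0$, stop. Otherwise compute $d$, $\bar b$ and $\theta$ at $x^k$.*

**Step 2** *If $\bar b\ge6\theta$, let $t_k=1/(\bar b+2\theta)$. Otherwise let $t_k=t$.*

**Step 3** *Let $x^{k+1}=x^k+t_kd$, increase $k$ by one, and go to Step 1.*

By Lemmas 6 and 7, estimate (14) holds for Algorithm 2 as well. We show next that neither algorithm drifts to infinity.

**Lemma 8 (Convergence of the iterates)** *Every infinite sequence generated by Algorithm 1 or 2 converges to a point $\bar x\in\mathcal F^*$. Put*

$$B:=\{i:s_i(\bar x)>0\},\qquad\mathcal L:=\{x:g(x)=0,\ s_i(x)=0\text{ for }i\notin B\}.$$

*Then $\bar x$ maximizes $\sum_{i\in B}\ln s_i$ over $\mathcal F\cap\mathcal L$.*

**Proof:** We know that $g(x^k)\to0$ and that all step lengths satisfy $t_k\ge1/10$.

*A lower bound on $h$.* Suppose that along some subsequence there are a fixed index set $I$ and vectors $v^k$ such that, at $x^k$,

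$$\bar b(v^k)=1,\qquad\bar a_i(v^k)=1\ \ (i\in I),\qquad\bar a_i(v^k)\to0\ \ (i\notin I).\tag{16}$$

With $p:=q-|I|$, (1) gives $\nabla\phi^{\mathrm T}v^k\to-p$ and $\|v^k\|_G^2\to p^2-p$. Since $|\nabla\phi^{\mathrm T}v|\le h\|v\|_G$ for all $v$, along this subsequence

$$\liminf h_k^2\ge\frac p{p-1}.\tag{17}$$

Every subsequence has a further subsequence along which each ratio $s_i(x^k)/g(x^k)$ is either bounded or tends to infinity. Let $I$ index the bounded ratios. The affine map $T=(g,(s_i)_{i\in I})$ has closed range, and $T(x^k)=\mathcal O(g(x^k))\to0$. So $T$ has a zero $x^k+v^k$ with $\|v^k\|=\mathcal O(g(x^k))$, and these vectors satisfy (16). It follows that $\liminf h_k^2\ge q/(q-1)$ for the whole sequence. In particular, $h_k^2-1\ge1/q$ for all large $k$.

*Boundedness.* If the sequence is unbounded, then along a subsequence $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v$, where $A^{\mathrm T}v\le0$, $A^{\mathrm T}v\ne0$ and $b^{\mathrm T}v=0$. The positive function $R(x):=-\sum_ia_i^{\mathrm T}v/s_i(x)$ tends to zero along this subsequence.

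By (3), the nonnegative weights $-\bar a_i(v)$ satisfy (7) with $0$ in place of $\kappa$. The proof of (9) therefore gives

$$R(x^k)\le\big(1-t_k(h_k^2-1)\big)R(x^{k+1}).$$

So $R(x^k)$ is eventually increasing, which is a contradiction.

*An alternative for $W$.* Put

$$\bar W:=\limsup\frac{\kappa_k}{h_k^2-1}=\limsup\frac1{h_k^2-1}-(l-1)<\infty .$$

We claim that for each $x^*\in\mathcal F^*$, either $W(x^k)\to\infty$ or $\limsup W(x^k)\le\bar W$. Indeed, suppose that $\bar W<w_1<w_2<\limsup W(x^k)$. If $k$ is large and $W(x^k)\ge w_2$, then (9) gives

$$\frac{W(x^k)}{W(x^{k+1})}\le1-t_k\Big(h_k^2-1-\frac{\kappa_k}{W(x^k)}\Big)\le1-\frac{1-w_1/w_2}{10q}.$$

From such an index on, $W(x^k)$ grows geometrically. This proves the claim.

*The limit.* Let $\bar x$ be a limit point. It belongs to $\mathcal F^*$, and we define $B$ and $\mathcal L$ as in the statement. For $x^*=\bar x$, a subsequence of $W(x^k)$ tends to $|B|$, so by the claim $W(x^k)$ is bounded. Hence $s_i(x^k)$ stays away from zero for $i\in B$. As $\bar x$ was arbitrary, all limit points have the same set $B$, and the distance from $x^k$ to $\mathcal L$ tends to zero.

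Thus (16) holds along the whole sequence, with $I$ the complement of $B$. By (17) with $p=l+|B|$, we obtain $\bar W\le|B|$. For every $x^*\in\mathcal F\cap\mathcal L$ the sequence $W(x^k)$ is bounded, so the claim gives

$$\sum_{i\in B}\ln\frac{s_i(x^*)}{s_i(\bar x)}\le\sum_{i\in B}\frac{s_i(x^*)}{s_i(\bar x)}-|B|\le0 .$$

Every limit point therefore maximizes $\sum_{i\in B}\ln s_i$ over $\mathcal F\cap\mathcal L$. Since $A$ has rank $m$, strict concavity makes the maximizer unique. □

Near the limit, the Newton direction points towards $\mathcal L$ and, parallel to $\mathcal L$, away from the center $\bar x$. For bounded optimal sets, this behavior underlies the analyses of Tsuchiya [10] and Tütüncü [12]. We derive the estimate that we need.

For $x\in\mathcal D$, let $x^\circ$ be the orthogonal projection of $x$ on $\mathcal L$, and put

$$r:=\|x-\bar x\|,\quad\delta:=\|x-x^\circ\|,\quad\omega:=r^2+\delta,\quad\tilde x:=2x^\circ-\bar x,\quad w:=\tilde x-x,\quad p:=l+|B|.$$

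Note that $\delta\le r=\|w\|$. Also, $\delta$ is of the same order as the largest of $g(x)$ and the $s_i(x)$ with $i\notin B$. Constants in the rest of this section depend on the problem, on $l$ and on $\bar x$.

**Lemma 9** *As $x\to\bar x$ in $\mathcal D$, we have $\|(p-1)d-w\|_G=\mathcal O(\omega)$ and $\nabla\phi^{\mathrm T}w=-p+\mathcal O(\omega)$.*

**Proof:** By (2), the numbers $|\bar b(v)|$ and $|\bar a_i(v)|$, and hence $\|v\|$, are $\mathcal O(\|v\|_G)$. Also $|\nabla\phi^{\mathrm T}v|\le\sqrt2\|v\|_G$, because $\kappa\ge0$ and $l\ge2$.

Since $\tilde x\in\mathcal L$, we have $\bar b(w)=1$, and $\bar a_i(w)=1$ for $i\notin B$. For $i\in B$ we have $\bar a_i(w)=\mathcal O(r)$ and

$$\frac{1-\bar a_i(w)}{s_i(x)}=\frac{s_i(\tilde x)}{s_i(x)^2}=\frac{2s_i(x)-s_i(\bar x)}{s_i(x)^2}+\mathcal O(\delta)=\frac1{s_i(\bar x)}+\mathcal O(\omega).$$

By Lemma 8, $\sum_{i\in B}a_i/s_i(\bar x)$ is a linear combination of $b$ and the $a_i$ with $i\notin B$. Its inner product with $v$ is therefore $\mathcal O(\delta)\|v\|_G$. Consequently

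$$\sum_{i\in B}(1-\bar a_i(w))\,\bar a_i(v)=\mathcal O(\omega)\|v\|_G\qquad\text{for all }v.\tag{18}$$

Since $\|w\|_G=\mathcal O(1)$, the choice $v=w$ shows that $\sum_{i\in B}\bar a_i(w)=\mathcal O(\omega)$. This gives the second assertion. By (1) and (18),

$$v^{\mathrm T}Gw=(1+\nabla\phi^{\mathrm T}w)\nabla\phi^{\mathrm T}v+\mathcal O(\omega)\|v\|_G=(p-1)v^{\mathrm T}Gd+\mathcal O(\omega)\|v\|_G$$

for all $v$, which gives the first. □

**Theorem 3** *Under Assumptions 1 and 2, Algorithm 2 satisfies (14). Either it stops at a point of $\mathcal F^*$, or its iterates converge to a point $\bar x\in\mathcal F^*$ and*

$$\|x^{k+1}-\bar x\|=\mathcal O(\|x^k-\bar x\|^2).$$

**Proof:** Only the rate remains to be proved. For large $k$, Lemma 9 gives

$$\bar b=\frac1{p-1}+\mathcal O(\omega),\qquad h^2=\frac p{p-1}+\mathcal O(\omega),\qquad\gamma=\mathcal O(\omega).$$

It also gives $y_i=\mathcal O(\omega)$ for $i\notin B$ and $y_i<0$ for $i\in B$. Hence $\theta=\mathcal O(\omega)$, the long step is taken, and $t_k=p-1+\mathcal O(\omega)$.

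Thus $x^{k+1}=\tilde x+v$ with $\|v\|_G=\mathcal O(\omega)$. We have $g(x^{k+1})=-g(x^k)\bar b(v)$, and $s_i(x^{k+1})=-s_i(x^k)\bar a_i(v)$ for $i\notin B$. Moreover, $\|\tilde x-\bar x\|\ge2(r-\delta)$. So there is a constant $C$ such that, for large $k$,

$$\delta_{k+1}\le C(r_k^2+\delta_k)\delta_k,\qquad r_{k+1}\ge2r_k-C(r_k^2+\delta_k).$$

Eventually $Cr_k\le1/4$ and $\delta_{k+1}\le\delta_k$. If $4C\delta_k\le r_k$ held at such an index, then $r_{k+1}\ge\frac32r_k$, and both inequalities would persist at all later indices. This contradicts $r_k\to0$. Therefore $r_k<4C\delta_k$ for all large $k$, and

$$r_{k+1}<4C\delta_{k+1}=\mathcal O(r_k^2).$$

The theorem is proved. □

## 6 Semidefinite programming

Let $S(x):=C-\sum_{j=1}^mx_jA_j$, where $C$ and the $A_j$ are symmetric $n\times n$ matrices and the $A_j$ are linearly independent. We now put

$$\mathcal F:=\{x:S(x)\succeq0\},\qquad\mathcal D:=\{x:S(x)\succ0,\ g(x)>0\},$$

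$$\Phi(x):=\frac{g(x)^q}{\det S(x)},\qquad W(x):=\operatorname{tr}\big(S(x)^{-1}S(x^*)\big).$$

The numbers $\bar a_i$ are the eigenvalues of $S(x)^{-1}\sum_jd_jA_j$, and $y_i,\gamma,E,\kappa,\mu,\nu,\eta$ are defined as before.

**Theorem 4** *Let $x^0\in\mathcal D$.*

*(a) If some $x^*\in\mathcal F$ has $b^{\mathrm T}x^*=z$, then Algorithm 1 stays in $\mathcal D$ and satisfies (14) and (15).*

*(b) Let $z=\sup_{x\in\mathcal F}b^{\mathrm T}x$ be finite, but not necessarily attained, and let $l\ge3$ and $t=1$. Then Algorithm 1 stays in $\mathcal D$. Let $0<\varepsilon<1$, and define $W_0$ by any $x^*\in\mathcal F$ with $g(x^*)\le10^{-4}q^{-2}\varepsilon g(x^0)$. Then $g(x^k)\le\varepsilon g(x^0)$ for some $k\le\lceil400q\Lambda\rceil$.*

**Proof:** Fix $x\in\mathcal D$, choose $P$ with $P^{\mathrm T}S(x)P=I$, and put $\bar A(v):=P^{\mathrm T}(\sum_jv_jA_j)P$. Formulas (1) hold with $\operatorname{tr}\bar A(v)$ and $\operatorname{tr}(\bar A(v)\bar A(w))$ in place of the two sums. So (2) holds with the eigenvalues of $\bar A(v)$, and $G$ is positive definite.

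We may choose $P$ so that $\bar A(d)=\operatorname{diag}(\bar a_1,\dots,\bar a_n)$. Then (3) holds with the diagonal entries of $\bar A(v)$ in place of $\bar a_i(v)$. Let $\sigma_i\ge0$ be the diagonal entries of $P^{\mathrm T}S(x^*)P$. The diagonal entries of $\bar A(x^*-x)$ are $1-\sigma_i$, and

$$P^{\mathrm T}S(x+td)P=\operatorname{diag}(\rho_i),\qquad W(x)=\sum_i\sigma_i,\qquad W(x+td)=\sum_i\frac{\sigma_i}{\rho_i}.$$

These are the only facts used in Lemmas 1–4 and 6. Part (a) follows.

In part (b) we have $\bar b(x^*-x)=1-g(x^*)/g(x)$, so (7) becomes

$$\sum_i\sigma_i(\gamma+y_i)=-\kappa+q\gamma\,\frac{g(x^*)}{g(x)}.\tag{19}$$

This holds for every $x^*\in\mathcal F$. If $\kappa>0$, we can choose $x^*$ so that the right side is negative, and again $\eta>0$. Hence the last assertion of Lemma 2 remains valid, and so do Lemma 4 and the bounds on $R_0$ and $R_1$. For $l\ge3$, (11) gives

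$$\tfrac56\alpha\ge\tfrac{11}7(\bar b-\tfrac7{12})^2+\tfrac37\bar b^2\ge\tfrac{11}{96}.$$

Thus $\alpha>1/8$, and $u^2|\gamma|/(\alpha\beta)\le u|\gamma|/\alpha<13$ by (5).

Now take $x^*$ as in the statement. Using (19) instead of (7) in the proof of (8), we get

$$V(x+d)\le\Big(1-\frac1{200q}+13q\,\frac{g(x^*)}{g(x)}\Big)V(x).$$

As long as $g(x)>\varepsilon g(x^0)$, the factor is at most $1-1/(400q)$, while $V(x)>\varepsilon^2g(x^0)^2$. This proves (b). □

The theorem also applies to feasibility problems, for which neither an interior point nor an optimal value has to be supplied.

**Corollary 2** *Let $I,A_1,\dots,A_m$ be linearly independent, and suppose that $S(x^*)\succeq0$ for some $x^*$. Apply Newton's method with full steps to the function*

$$(x,\tau)\mapsto\frac{\tau^{n+3}}{\det(S(x)+\tau I)},$$

*starting from any $(x^0,\tau_0)$ with $\tau_0>0$ and $S_0:=S(x^0)+\tau_0I\succ0$. Then, for all $k$, $S(x^k)+\tau_kI\succ0$ and*

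$$0<\tau_k\le\tau_0\sqrt{1+\operatorname{tr}(S_0^{-1}S(x^*))}\;e^{-k/(400(n+3))}.$$

**Proof:** Apply Theorem 4(a) to the matrix $S(x)+\tau I$ and the objective $-\tau$, with $z=0$, $l=3$ and $t=1$. □

## 7 Conclusions

In the Iri-Imai method, boundedness of the optimal set is needed by the exact line search but not by the search direction. The line search can reduce $\phi$ by moving along a ray on which the objective is constant. Fixed steps, and the long steps of Algorithm 2, reduce a function that bounds the squared gap. Their complexity depends on the smallest optimal solution, as measured by $W_0$, and not on the extent of the optimal set.

The threshold $18/7$ is sharp, whereas we have not tried to optimize the constant $200$. Convergence of the iterates and the quadratic rate have been proved only for linear programming. We do not know under what conditions the iterates stay bounded for semidefinite programs. We also leave open whether the upper bound updates of [9] have an analogue when no strictly feasible primal solution exists.

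## References

[1] Anstreicher, K.M., *Potential reduction algorithms*, in Interior Point Methods of Mathematical Programming, ed. T. Terlaky, Kluwer, pp. 125-158, 1996.

[2] Gonzaga, C.C., *An algorithm for solving linear programming problems in $\mathcal O(n^3L)$ operations*, in Progress in Mathematical Programming, ed. N. Megiddo, Springer, pp. 1-28, 1989.

[3] Gonzaga, C.C., *Polynomial affine algorithms for linear programming*, Mathematical Programming 49, pp. 7-21, 1990.

[4] Iri, M., *A proof of the polynomiality of the Iri-Imai method*, Journal of Complexity 9, pp. 269-290, 1993.

[5] Iri, M. and Imai, H., *A multiplicative barrier function method for linear programming*, Algorithmica 1, pp. 455-482, 1986.

[6] Karmarkar, N., *A new polynomial-time algorithm for linear programming*, Combinatorica 4, pp. 373-395, 1984.

[7] Nesterov, Yu., Todd, M.J. and Ye, Y., *Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems*, Mathematical Programming 84, pp. 227-267, 1999.

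[8] Roos, C., *A full-Newton step $\mathcal O(n)$ infeasible interior-point algorithm for linear optimization*, SIAM Journal on Optimization 16, pp. 1110-1136, 2006.

[9] Sturm, J.F. and Zhang, S., *New complexity results for the Iri-Imai method*, Annals of Operations Research 62, 1996. Numbering refers to the version of June 1993.

[10] Tsuchiya, T., *Quadratic convergence of the Iri-Imai algorithm for degenerate linear programming problems*, Journal of Optimization Theory and Applications 87, pp. 703-726, 1995.

[11] Tütüncü, R.H., *A primal-dual variant of the Iri-Imai algorithm for linear programming*, Mathematics of Operations Research 25, pp. 195-213, 2000.

[12] Tütüncü, R.H., *Quadratic convergence of potential-reduction methods for degenerate problems*, Mathematical Programming 90, pp. 169-203, 2001.

[13] Ye, Y., Todd, M.J. and Mizuno, S., *An $\mathcal O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm*, Mathematics of Operations Research 19, pp. 53-67, 1994.

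[14] Zhang, S. and Shi, M., *On the polynomiality of Iri and Imai's new algorithm for linear programming*, Journal of Tsinghua University 28, pp. 121-126, 1988 (in Chinese).
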